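# How Much Can Pruning Kernels Save? Lower Bounds for Feature-Limited Online Multi-Kernel Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph-based online multi-kernel learning saves computation by evaluating the random features of only a few of its $N$ kernels in each round. This paper determines how much pruning can gain over the best possible sharing of features among kernels. The setting is square loss, data fixed in advance, predictions linear in $B$ features, and comparators that are kernel expansions with $\ell_1$-bounded coefficients. Performance is measured by the expected regret per round that remains as the horizon grows.

When the ranges of inputs and labels are unrestricted, this quantity is determined for every dictionary with spectral densities. For the best single randomized feature map it lies between $N_{\rm eff}/B$ and $N_{\rm eff}/(B-2)$, where $N_{\rm eff}\in[1,N]$ is an explicit functional of the densities. For the best adaptive choice of Fourier features it lies between $1/(2B)$ and $2/B$.

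For inputs in the unit ball of fixed dimension $d$, labels in $[-1,1]$ and spectral second moments at most $\sigma^2$, the worst case over dictionaries is also determined. With $J$ selective nodes carrying arbitrary feature maps and $N\le JB$, it is $\max\{1,N/J\}\,B^{-1}\min\{1,\sigma^4B^{-4/d}\}$, up to constants depending on $d$ and a polylogarithmic factor in $J$.

## 1. Introduction

Online multi-kernel learning (MKL) predicts a stream of labels while competing with the best of $N$ kernels. Raker (Shen et al., 2019) makes this scalable by giving each kernel $D$ random Fourier features (Rahimi & Recht, 2007), and evaluates all of them in every round. OMKL-GF (Ghari & Shen, 2020) instead draws one of $J$ selective nodes of a bipartite graph and evaluates only the at most $M$ kernels attached to it. Its authors report lower mean square error and running time than Raker.

Raker is only one way to avoid pruning, however. A single feature map could be designed to serve many kernels at once. Whether pruning is really needed is therefore a question about *all* feature maps, and it calls for a lower bound.

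**Related work.** The regret bound of Ghari & Shen (2020) has a sublinear learning term and an approximation term $\epsilon LTC$. Here $L$ is a Lipschitz constant, $C$ bounds the $\ell_1$ norm of the comparator's coefficients, and $\epsilon$ is of order $\sqrt{d/D}$ up to logarithms. Ghari & Shen (2023) and Li & Liao (2023) improve the learning term. For square loss, Rokhlin & Gurtovaya (2025) obtain expected regret $O(\sqrt T\log T)$ with order $\sqrt T$ features for each kernel, evaluating every kernel.

For a single kernel, Bach (2017) and Avron et al. (2017) bound the number of sampled features that is needed. Barron (1993) and Kamath et al. (2020) use orthogonality and eigenvalue arguments against arbitrary linear features, and our lower bounds build on that idea. Approximation by a library of subspaces goes back to Temlyakov (1998). To our knowledge, earlier work does not compare pruning with optimal sharing at an equal feature budget.

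**Contributions.** In the model of Section 2, we prove the following.

- **c1)** For every dictionary with spectral densities, with input and label ranges unrestricted, the best single feature map is characterized within a factor $B/(B-2)$. The gain from pruning is $N_{\rm eff}$ up to a small constant (Theorem 1).
- **c2)** For bounded data and $N\le JB$, we give nearly matching worst-case bounds for every number $J$ of selective nodes. The lower bound holds for arbitrary feature maps (Theorem 2).
- **c3)** In both regimes, choosing new Fourier frequencies freely in every round improves on one node per kernel by at most a constant factor. In the bounded regime this is a worst-case statement, with a constant depending on $d$. These lower bounds apply to OMKL-GF under any rule for regenerating its graph.

## 2. Problem Statement and Preliminaries

The following assumptions are used.

**(a1)** The loss is the square loss, without a regularizer. The sequence $(x_t,y_t)_{t\le T}$ is fixed in advance, with $x_t\in\mathbb R^d$, $\|x_t\|\le R$ and $|y_t|\le Y$.

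**(a2)** Each kernel has the form $\kappa_n(x-u)=\int\cos(\psi^\top(x-u))\,p_n(\psi)\,d\psi$ for an even probability density $p_n$.

**(a3)** (Theorem 2 only.) $R=Y=1$, and $\int\|\psi\|^2p_n(\psi)\,d\psi\le\sigma^2$ for all $n$, where $\sigma\ge1$.

The comparators are those of Ghari & Shen (2020), normalized to $C=1$ and with arbitrary centers:
$$\mathcal F_n=\Big\{\sum_i\alpha_i\kappa_n(\cdot-u_i):\ \sum_i|\alpha_i|\le1,\ \|u_i\|\le R\Big\}.$$
The regret is
$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T(\hat y_t-y_t)^2-\inf_{f\in\cup_n\mathcal F_n}\sum_{t=1}^T(f(x_t)-y_t)^2,$$
where the expectation covers all of the learner's randomness, including its features.

Fix an even budget $B\ge4$. We consider two classes of learners.

- A **$J$-node learner** draws a library of bounded measurable maps $z_1,\dots,z_J$ into $\mathbb R^B$. The library may depend on the dictionary but not on the data. Before seeing $x_t$, the learner chooses a node $j_t$ and a vector $\theta_t$. It then predicts $\theta_t^\top z_{j_t}(x_t)$.
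- A **Fourier learner** chooses, before seeing $x_t$, any $B/2$ frequencies and any linear combination of their sines and cosines. It predicts the value of that combination at $x_t$.

Both may use all past data and unlimited computation. Raker is a one-node learner with $B=2ND$. OMKL-GF is a Fourier learner with $B=2MD$. If its graph is drawn once, independently of the data, it is also a $J$-node learner.

The **regret floor** of a class is
$$\limsup_{T\to\infty}\ \frac1T\ \inf_{\text{learner}}\ \sup_{\text{sequence}}\ \mathrm{Reg}_T .$$
Denote it by $V_J(R,Y)$ and $V_{\rm F}(R,Y)$ for the two classes. Let $V_J^\infty$ and $V_{\rm F}^\infty$ be the suprema over $R$ and $Y$.

## 3. Regret Analysis

Define the effective number of kernels as
$$N_{\rm eff}=\max_{w}\Big(\int\Big(\sum_{n=1}^Nw_n\,p_n(\psi)^2\Big)^{1/2}d\psi\Big)^2,\tag{1}$$
where $w$ ranges over probability vectors. It equals $1$ for identical kernels and $N$ for disjoint spectra.

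**Theorem 1.** *Under (a1) and (a2), every dictionary satisfies the following.*

*(i) $V_J^\infty\ge N_{\rm eff}/(JB)$ for every $J$, and*
$$\frac{N_{\rm eff}}{B}\le V_1^\infty\le\frac{N_{\rm eff}}{B-2}.$$
*A single node made of $B/2$ Fourier frequencies already gives a floor of at most $2N_{\rm eff}/B$.*

*(ii) For Fourier learners,*
$$\frac1{2B}\le V_{\rm F}^\infty\le\frac2B,$$
*and the upper bound needs only one fixed node per kernel.*

*Consequently, the gain from pruning satisfies*
$$\frac{N_{\rm eff}}2\le\frac{V_1^\infty}{V_{\rm F}^\infty}\le\frac{2B}{B-2}\,N_{\rm eff}.$$

*Proof.* See Appendix A.

The upper bounds hold for all $R$ and $Y$. The lower bounds are approached as $R$ and $Y$ grow, and are not claimed for fixed ranges. The next theorem treats bounded data. Put
$$\lambda=\min\{1,\sigma^2B^{-2/d}\}.$$

**Theorem 2.** *There are constants $c_d,C_d>0$, depending only on $d$, for which the following hold under (a1)–(a3). Suprema are over dictionaries of $N$ kernels.*

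*(i) If $N\le JB$, then*
$$\frac{c_d}{\ln^7(2J)}\cdot\frac{\lambda^2\max\{1,N/J\}}{B}\le\sup V_J(1,1)\le C_d\,\frac{\lambda^2\max\{1,N/J\}}{B}.$$

*(ii) For every $N$,*
$$c_d\,\lambda^2/B\le\sup V_{\rm F}(1,1)\le C_d\,\lambda^2/B.$$

*The upper bounds use fixed Fourier nodes. The lower bounds use i.i.d. inputs and noiseless labels.*

*Proof.* See Appendix B.

**Remark.** All lower bounds hold at every horizon $T$, with the stated value per round. They also hold against the unit balls of the reproducing kernel Hilbert spaces, which contain the classes $\mathcal F_n$. If centers must be data points, append the hard comparator's centers to the sequence. This changes the bounds on $\mathrm{Reg}_T$ by an amount independent of $T$.

## 4. Conclusion

For square loss and unrestricted ranges, pruning reduces the regret floor by a factor of order $N_{\rm eff}$. For bounded data and $N\le JB$, using $J$ selective nodes reduces the worst-case floor by a factor of about $\min\{J,N\}$. The results concern the approximation term, and do not optimize the sublinear learning term. A dictionary-by-dictionary formula for bounded data remains open, as does the case of nonsmooth losses.

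## A. Proof of Theorem 1

Three lemmas are established first. The first turns a nearly unbiased approximation into a learner. It uses the standard device of learning only from exploration rounds.

**Lemma 3.** *Consider a random library with $\|z_j(x)\|\le Z$. Suppose each kernel $n$ is assigned a node $j(n)$, and each center $u$ a random vector $\theta_{n,u}$ with $\|\theta_{n,u}\|\le Z$. Suppose that, for all $x,u$ in the ball of radius $R$, the error*
$$e=\theta_{n,u}^\top z_{j(n)}(x)-\kappa_n(x-u)$$
*satisfies $|\mathbb Ee|\le b$ and $\mathbb Ee^2\le v$. Then some learner with this library, reading only the features of its active node, has*
$$\mathrm{Reg}_T\le\big(v+2(Y+1)b\big)T+O(T^{2/3}),$$
*where the implied constant depends on $J$, $Z$ and $Y$.*

*Proof.* For $f=\sum_i\alpha_i\kappa_n(\cdot-u_i)\in\mathcal F_n$, put $\theta_f=\sum_i\alpha_i\theta_{n,u_i}$. Then $\|\theta_f\|\le Z$. By Minkowski's inequality, its error against $f$ has bias at most $b$ and mean square at most $v$. Since $|f|\le1$, expanding the square gives
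$$\mathbb E\big(\theta_f^\top z_{j(n)}(x)-y\big)^2\le(f(x)-y)^2+v+2(Y+1)b.\tag{2}$$

It remains to compete, given the library, with every pair $(j,\theta)$ such that $\|\theta\|\le Z$. All such predictors have losses in $[0,H]$, where $H=(Z^2+Y)^2$. Run projected gradient descent from $0$ at each node, and exponential weights over the nodes.

With probability $\gamma$, activate a uniformly random node and update its iterate and its weight. Otherwise, activate a node drawn from the weights and update nothing. Each node is thus updated with probability $\beta=\gamma/J$, independently of the past.

Give both algorithms zero loss for nodes that are not updated. Their standard bounds (Cesa-Bianchi & Lugosi, 2006) show that $\beta$ times their expected regrets on the full sequence is at most
$$\frac{Z^2}{2\eta}+2\eta\beta TZ^2H\qquad\text{and}\qquad\frac{\ln J}{\eta'}+\frac{\eta'\beta TH^2}{2},$$
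respectively, for step sizes $\eta,\eta'$. Exploration costs at most $\gamma TH$. After tuning the steps, the total is $O\big(H\gamma T+H\sqrt{TJ\ln(2J)/\gamma}\big)$. Take $\gamma=T^{-1/3}$ and combine with (2). ∎

**Lemma 4.** *Let $g\mapsto x_g$ be an affine map from $\{-(k-1),\dots,k-1\}^s$ to $\mathbb R^d$. Let $\phi$ be a linear combination of the sines and cosines of $B/2$ frequencies. For every real $\tau$,*
$$\sum_g\big(\phi(x_g)-\tau\mathbf 1[g=0]\big)^2\ge\tau^2\big(1-B/k^s\big).$$
*If a constant is added to $\phi$, the same holds with $B+1$ in place of $B$.*

*Proof.* Index a matrix by $g,g'\in\{0,\dots,k-1\}^s$, with entries $\phi(x_{g-g'})$. It has rank at most $B$, or $B+1$ with the constant. By the Eckart–Young theorem, its squared Frobenius distance from $\tau I$ is at least $\tau^2(k^s-B)$, or $\tau^2(k^s-B-1)$ respectively. Each difference $g-g'$ occurs at most $k^s$ times. ∎

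The next lemma is the minimax form of the classical rule for optimal importance sampling.

**Lemma 5.** *With $\rho$ ranging over probability densities,*
$$\inf_\rho\max_n\int p_n^2/\rho=N_{\rm eff}.$$
*The infimum may be restricted to densities for which every ratio $p_n/\rho$ is bounded.*

*Proof.* For each $w$, the Cauchy–Schwarz inequality gives
$$\sum_nw_n\int p_n^2/\rho\ge\Big(\int\Big(\sum_nw_np_n^2\Big)^{1/2}\Big)^2,$$
with equality for the density $\rho_w\propto(\sum_nw_np_n^2)^{1/2}$. This proves "$\ge$".

Densities with bounded ratios form a convex set, on which each $\int p_n^2/\rho$ is finite and convex. The set contains $(1-\delta)\rho_w+\delta N^{-1}\sum_np_n$, whose $w$-weighted objective is at most $N_{\rm eff}/(1-\delta)$. The minimax theorem, with $w$ in the compact simplex, exchanges $\inf_\rho$ and $\max_w$. Let $\delta\to0$. ∎

**Lower bound in (i).** Let $w$ attain (1), and discard the kernels with $w_n=0$. Put $H_n=p_n/(\sum_iw_ip_i^2)^{1/2}$, with $H_n=0$ where the denominator vanishes. Then
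$$\sum_nw_nH_n(\psi)^2\le1\quad\text{for all }\psi,\tag{3}$$
and $I:=\sum_nw_n\int p_nH_n$ equals $\sqrt{N_{\rm eff}}$.

Truncate the $H_n$ to a large ball and convolve them with a narrow, smooth, even, compactly supported probability density. Jensen's inequality preserves (3). By dominated convergence, $I$ can be kept arbitrarily close to $\sqrt{N_{\rm eff}}$.

Now $H_n(\psi)=\int h_n(x)e^{-\mathrm i\psi^\top x}dx$ for a real, even Schwartz function $h_n$. Moreover, $\int h_n\kappa_n=\int p_nH_n$.

Let $Q$ be a centered cube. The environment draws $n\sim w$ and a uniform center $u\in Q$, once. It then draws the inputs i.i.d. uniformly from $Q$ and labels them by
$$y(x)=\tau h_n(x-u),\qquad \tau=\frac{I\,|Q|}{JB}.$$
These data satisfy (a1) for finite $R$ and $Y$. The comparator is $f=\kappa_n(\cdot-u)$.

Condition on the library, and let $\Pi_j$ be the projection in $L^2(Q,dx)$ onto the span of node $j$'s features. The predictor is chosen before $x_t$. Its expected loss, given $(n,u)$, is therefore at least
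$$|Q|^{-1}\Big(\|y\|^2-\max_j\|\Pi_jy\|^2\Big).$$
So the expected regret per round is at least
$$|Q|^{-1}\,\mathbb E\Big[2\langle y,f\rangle-\|f\|^2-\sum_j\|\Pi_jy\|^2\Big].\tag{4}$$

Let $e$ be a unit vector of $L^2(Q)$, extended by zero. Plancherel's theorem and (3) give
$$\mathbb E\langle y,e\rangle^2\le\frac{\tau^2}{|Q|}\sum_nw_n\|h_n*e\|_{L^2(\mathbb R^d)}^2\le\frac{\tau^2}{|Q|}.$$
Summing over orthonormal bases of the $J$ spans bounds the expectation of the last sum in (4) by $\tau^2JB/|Q|$.

As $Q$ grows, $\mathbb E\langle y,f\rangle=\tau(I+o(1))$, because $h_n\kappa_n$ is integrable. Also $\mathbb E\|f\|^2/|Q|\to0$, because $\kappa_n$ vanishes at infinity by the Riemann–Lebesgue lemma. Hence (4) is at least
$$\frac{2I^2}{JB}-\frac{I^2}{JB}-o(1)=\frac{I^2}{JB}-o(1).$$
The environment is independent of the learner, so some fixed sequence forces at least this average. Letting $I\to\sqrt{N_{\rm eff}}$ proves the bound.

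**Upper bounds in (i).** Choose $\rho$ from Lemma 5 so that each $v_n=\int p_n^2/\rho$ is at most $N_{\rm eff}+\delta$. Write $\omega_x(\psi)=(\cos\psi^\top x,\sin\psi^\top x)$.

Let $W_1,\dots,W_B$ be independent isonormal Gaussian processes on $L^2(\mathbb R^d;\mathbb R^2)$. Thus each $W_i$ is centered Gaussian, with $\mathbb E\,W_i(a)W_i(a')=\langle a,a'\rangle$. Define
$$z(x)_i=W_i(\sqrt\rho\,\omega_x),\qquad g_i=W_i(p_n\omega_u/\sqrt\rho),\qquad \theta_{n,u}=\frac{v_n\,g}{\|g\|^2}.$$
The process $z$ has continuous covariance, so it has a measurable version.

The coordinates of $z(x)$ and $g$ have variances $1$ and $v_n$, and covariance $\kappa:=\kappa_n(x-u)$. Therefore
$$z(x)=\frac{\kappa}{v_n}\,g+\sqrt{1-\kappa^2/v_n}\;\xi,$$
with $\xi$ standard Gaussian and independent of $g$. It follows that
$$\theta_{n,u}^\top z(x)=\kappa+\sqrt{1-\kappa^2/v_n}\;v_n\,\frac{g^\top\xi}{\|g\|^2}.\tag{5}$$
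Since $\mathbb E\|g\|^{-2}=1/(v_n(B-2))$, this estimate is unbiased, with variance $(v_n-\kappa^2)/(B-2)$.

To apply Lemma 3, replace $z(x)$ and $\theta_{n,u}$ by zero whenever their norms exceed $Z$. The probability of a replacement tends to zero as $Z\to\infty$, uniformly in $x$ and $u$. The absolute value of (5) is at most $1+v_n|g^\top\xi|/\|g\|^2$. This variable is square integrable, and its law does not depend on $x$ or $u$. So truncation changes (5) by $o(1)$ in $L^2$, uniformly.

For fixed $R$ and $Y$, apply Lemma 3, then let $Z\to\infty$ and $\delta\to0$. This gives $V_1(R,Y)\le N_{\rm eff}/(B-2)$.

These Gaussian features are economical in dimension but not necessarily in evaluation time. For Fourier features, draw $\psi_1,\dots,\psi_{B/2}$ i.i.d. from $\rho$ and use
$$\frac2B\sum_i\frac{p_n(\psi_i)}{\rho(\psi_i)}\cos\big(\psi_i^\top(x-u)\big).\tag{6}$$
This is an unbiased estimate of $\kappa_n(x-u)$ with variance at most $2v_n/B$. It is linear in the sines and cosines at $x$, with bounded coefficients. Lemma 3 gives a floor of at most $2N_{\rm eff}/B$.

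**Proof of (ii).** For the upper bound, give kernel $n$ its own node and use (6) with $\rho=p_n$.

For the lower bound, fix $k$ and $\delta>0$. Take equally spaced collinear points $x_g$, $|g|<k$, with $x_0=0$. Space them so widely that $|\kappa_1(x_g)|\le\delta$ for $g\ne0$. Draw inputs uniformly from these points, with labels $\tau\mathbf 1[g=0]$, where $\tau=k/B$.

The comparator $\kappa_1(\cdot)$ has total loss at most $(\tau-1)^2+(2k-1)\delta^2$ over the points. By Lemma 4, the expected regret per round is at least
$$\frac{2\tau-1-\tau^2B/k}{2k-1}-\delta^2=\frac{k/B-1}{2k-1}-\delta^2 .$$
Letting $\delta\to0$ and $k\to\infty$ gives $1/(2B)$. This completes the proof of Theorem 1. ∎

## B. Proof of Theorem 2

Throughout this appendix, $\lesssim$ and $\gtrsim$ hide constants depending only on $d$. Let $q$ be the smallest power of two with $(q/2)^d\ge32(B+1)$. Put $G=\mathbb Z_q^d$ and $\nu=|G|$, so that $32(B+1)\le\nu\lesssim B$.

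The hard dictionary has spectra such that no low-dimensional space serves many kernels. The following lemma is the usual probabilistic construction of an averaging sampler (see Zuckerman, 1997).

**Lemma 6.** *Let $N\le JB$. There are sets $A_1,\dots,A_N\subseteq G$ of a common size*
$$k\lesssim B\min\{1,J/N\}\ln(2J)$$
*with the following property. If $\ell\in[0,1]^G$ and $\sum_a\ell_a\le B+1$, then fewer than $N/(2J)$ indices $n$ satisfy $k^{-1}\sum_{a\in A_n}\ell_a>1/2$.*

*Proof.* Put $K=\lceil N/(2J)\rceil$. Let $k$ be the smaller of $\nu$ and the least power of two that is at least $12(\nu/K+\ln(2eJ))$. The size bound follows from $\nu/K\le2\nu\min\{1,J/N\}$ and $B\min\{1,J/N\}\ge1$.

If $k=\nu$, take $A_n=G$. Every average is then at most $1/32$.

Otherwise, split $G$ into $k$ equal blocks. Form each $A_n$ by choosing one uniform element from each block, all independently. For a fixed $E\subseteq G$ with $|E|\le\nu/8$, Hoeffding's inequality gives
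$$\Pr\big(|A_n\cap E|>k/3\big)\le e^{-2k(5/24)^2}\le e^{-k/12}.$$
The probability that some such $E$ has $K$ indices with $|A_n\cap E|>k/3$ is at most
$$2^\nu(eN/K)^Ke^{-kK/12}\le2^\nu e^{-\nu}<1.$$
Fix sets for which this does not happen.

Given $\ell$, let $E=\{a:\ell_a>1/4\}$, so that $|E|\le4(B+1)\le\nu/8$. If $|A_n\cap E|\le k/3$, the average of $\ell$ on $A_n$ is at most $\frac13+\frac23\cdot\frac14=\frac12$. So at most $K-1<N/(2J)$ indices have a larger average. ∎

The upper bound uses an expansion on a lattice common to all kernels. The cutoff argument follows Siegel & Xu (2021, Lemma 2).

**Lemma 7.** *Under (a2) and (a3), for $\|x\|,\|u\|\le1$,*
$$\kappa_n(x-u)=\mathrm{Re}\sum_{a\in\mathbb Z^d}c_{n,a}(u)\,e^{\mathrm ia^\top x},\qquad|c_{n,a}(u)|\le\beta_n(a),$$
*where $\sum_a\beta_n(a)\lesssim1$. If $\Lambda$ consists of $\lfloor B/4\rfloor$ lattice points of smallest norm, then*
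$$m_n:=\sum_{a\notin\Lambda}\beta_n(a)\lesssim\lambda.$$

*Proof.* Fix a smooth function $\chi$, equal to $1$ on the unit ball and supported in $(-\pi,\pi)^d$. Put $\hat\chi(\omega)=(2\pi)^{-d}\int\chi(x)e^{-\mathrm i\omega^\top x}dx$.

The Fourier coefficients of $\chi(x)e^{\mathrm i\psi^\top x}$ on $[-\pi,\pi]^d$ are $\hat\chi(a-\psi)$. With $\psi\sim p_n$, set
$$c_{n,a}(u)=\mathbb E\,e^{-\mathrm i\psi^\top u}\hat\chi(a-\psi),\qquad\beta_n(a)=\mathbb E|\hat\chi(a-\psi)|.$$
The rapid decay of $\hat\chi$ gives $\sum_a\beta_n(a)\lesssim1$ and $\sum_a\|a\|^2\beta_n(a)\lesssim1+\sigma^2\le2\sigma^2$. Outside $\Lambda$ we have $\|a\|\gtrsim B^{1/d}$, and Markov's inequality bounds $m_n$. ∎

**Upper bounds.** Split the dictionary into at most $J$ groups, each of size at most $s=\lceil N/J\rceil$. The node of a group holds the frequencies in $\Lambda$, together with $h=\lfloor B/4\rfloor$ i.i.d. frequencies $a_1,\dots,a_h$. These are drawn from the average $\rho$ of the group's tail distributions $\beta_n\mathbf 1_{\Lambda^c}/m_n$. Kernels with $m_n=0$ are represented exactly and are left out of this average.

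For a kernel $n$ in the group, use
$$\mathrm{Re}\sum_{a\in\Lambda}c_{n,a}(u)e^{\mathrm ia^\top x}+\frac1h\sum_{i=1}^h\frac{\mathrm{Re}\big(c_{n,a_i}(u)e^{\mathrm ia_i^\top x}\big)}{\rho(a_i)}.$$
This estimate is unbiased. Since $\beta_n/\rho\le sm_n$ outside $\Lambda$, its coefficients are bounded, and its variance is at most
$$\frac1h\sum_{a\notin\Lambda}\frac{\beta_n(a)^2}{\rho(a)}\le\frac{s\,m_n^2}{h}\lesssim\frac{s\lambda^2}B.$$
Lemma 3 gives the upper bound in (i). Taking $J=N$ gives the one in (ii).

**Lower bound in (i).** The construction has $r=\lceil64\ln(2J)\rceil$ interleaved grids. They act as independent trials, so that one comparator can defeat all $J$ nodes at once.

*Step 1: the dictionary.* Identify $G$ with $\{0,\dots,q-1\}^d$ and let $e_1$ be the first coordinate vector. Define points of the unit ball by
$$x_{l,g}=\frac{g+(l/r)e_1}{q\sqrt d},\qquad 0\le l<r,\quad g\in G.$$
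Put
$$m=\min\Big\{1,\frac{\sigma^2}{8\pi^2d^2r^2q^2}\Big\}\gtrsim\frac{\lambda}{r^2}.$$

Take the sets $A_n$ from Lemma 6. The random frequency of kernel $n$ is $0$ with probability $1-m$. Otherwise it is $\pm2\pi\sqrt d\,(a+qb\,e_1)$, where the sign, $a\in A_n$ and $b\in\{0,\dots,r-1\}$ are uniform and independent. Its norm is at most $2\pi drq$, so its second moment is at most $\sigma^2/2$. These spectra are discrete, and will be smoothed at the end.

Averaging over $b$ gives
$$\kappa_n(x_{l,g}-x_{l',g'})=1-m+m\,\mathbf 1[l=l']\,\varphi_n(g-g'),\tag{7}$$
where
$$\varphi_n(g)=\frac1k\sum_{a\in A_n}\cos(2\pi a^\top g/q).$$

Write $\varphi_n=\sum_a\mu_n(a)\chi_a$ in the characters $\chi_a(g)=e^{2\pi\mathrm ia^\top g/q}$. Then $\mu_n$ is a probability vector, with $\mu_n\le1/k$ everywhere and $\mu_n\ge1/(2k)$ on $A_n$. Norms on $G$ are taken in $L^2$ of the uniform probability. In particular, $\|\varphi_n\|^2\le1/k$.

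*Step 2: the environment.* Draw $n$ uniformly, and independently draw uniform $u_0,\dots,u_{r-1}\in G$. Set
$$f=\frac1r\sum_l\kappa_n(\cdot-x_{l,u_l})\in\mathcal F_n.$$
Inputs are i.i.d. uniform on the $r\nu$ points, and $y_t=f(x_t)\in[-1,1]$. By (7), the restriction of $f$ to grid $l$ is
$$1-m+\frac mr\,\varphi_n(\cdot-u_l).$$

*Step 3: most kernels are served by no node.* Condition on the library. Let $\Pi_{j,l}$ project onto the complex span of the constant function and of node $j$'s features restricted to grid $l$. Its rank is at most $B+1$. Define
$$\ell_{j,a}=\frac1r\sum_l\|\Pi_{j,l}\chi_a\|^2.$$
Then $\ell_{j,a}\in[0,1]$ and $\sum_a\ell_{j,a}\le B+1$.

Say that node $j$ *serves* kernel $n$ if the average of $\ell_{j,\cdot}$ on $A_n$ exceeds $1/2$. By Lemma 6, with probability at least $1/2$ no node serves the chosen $n$. Condition on such an $n$.

*Step 4: every node has a large error.* For a fixed $j$, the variables
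$$X_{j,l}=k\,\big\|(I-\Pi_{j,l})\,\varphi_n(\cdot-u_l)\big\|^2$$
are independent over $l$ and lie in $[0,1]$. Averaging over translations removes the cross terms between distinct characters. Hence
$$\sum_l\mathbb EX_{j,l}=kr\sum_a\mu_n(a)^2(1-\ell_{j,a})\ge\frac r{4k}\sum_{a\in A_n}(1-\ell_{j,a})\ge\frac r8.$$
The multiplicative Chernoff bound gives
$$\Pr\Big(\sum_lX_{j,l}<r/16\Big)\le e^{-r/64}\le\frac1{2J}.$$
So, with conditional probability at least $1/2$, every node has $\sum_lX_{j,l}\ge r/16$.

On this event, every predictor available at any node has mean square error at least
$$\frac1r\sum_l\frac{m^2}{r^2}\cdot\frac{X_{j,l}}k\ge\frac{m^2}{16r^2k}.$$
The event has overall probability at least $1/4$, and the comparator has zero loss. The expected regret per round is therefore at least
$$\frac{m^2}{64r^2k}\gtrsim\frac{\lambda^2\max\{1,N/J\}}{B\ln^7(2J)}.$$

**Lower bound in (ii).** Use Step 1 with $r=1$ and all $A_n=G$. Then $m\gtrsim\lambda$ and $\varphi_n(g)=\mathbf 1[g=0]$.

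Let $c=(q/2,\dots,q/2)$. Draw inputs uniformly from the points $x_{0,g}$ with $g\in\{1,\dots,q-1\}^d$. Label them by
$$\kappa_1(x_{0,g}-x_{0,c})=1-m+m\,\mathbf 1[g=c].$$
Apply Lemma 4, in its version with a constant, with $k=q/2$, $s=d$ and $\tau=m$. Every Fourier predictor has mean square error at least $\frac{31}{32}m^2/\nu\gtrsim\lambda^2/B$, while the comparator has zero loss.

**Smoothing.** To satisfy (a2) in both constructions, convolve the spectral measures with $\mathcal N(0,\delta^2I)$ and keep the labels unchanged. For small $\delta$, the second moments stay below $\sigma^2$. Each kernel changes by at most $2\delta^2$ on differences of points in the unit ball, so the corresponding comparator loses at most $4\delta^4$ per round.

The bounds on the learner's loss hold for every library and every choice of frequencies, so they are unaffected. Taking $\delta$ small enough completes the proof of Theorem 2. ∎

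## C. Relationship with OMKL-GF and Raker

**When pruning pays.** Consider the regime of Theorem 1. With $D$ frequencies per kernel, a floor of at most $1/D$ is attainable. A single map needs at least $N_{\rm eff}D$ features to match that value, and an even number $B\ge\max\{4,2N_{\rm eff}D\}$ of Fourier features suffices.

Raker spends $2ND$ features per round and OMKL-GF spends $2MD$. Up to constants, the cost to compare with is therefore $N_{\rm eff}D$, and pruning to $M$ kernels saves features when $M$ is below $N_{\rm eff}$. Whatever its graph and step sizes, OMKL-GF has a floor of at least $1/(4MD)$ in this regime.

**Gaussian dictionaries.** Let $S=\int\max_np_n$. Taking uniform $w$ in (1), and $\rho=\max_np_n/S$ in Lemma 5, gives
$$S^2/N\le N_{\rm eff}\le S.$$
Now let $p_n$ be the density of $\mathcal N(0,s_n^2I)$.

Suppose first that the scales $s_n$ differ pairwise by factors of at least $2$. The shells $\{d/2\le\|\psi\|^2/s_n^2<2d\}$ are then disjoint. Each has $p_n$-probability $\Pr(d/2\le\chi_d^2<2d)$, which is bounded below by an absolute constant. So $N_{\rm eff}$ is of order $N$, and no single feature map can reproduce the benefit of pruning.

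Suppose instead that all scales lie in $[s,Ks]$. The Gaussian density at $\psi$ is maximized over the scale at $\|\psi\|/\sqrt d$. Integrating this envelope and using Stirling's inequality gives
$$N_{\rm eff}\le1+\frac{2(d/2)^{d/2}e^{-d/2}}{\Gamma(d/2)}\ln K\le1+\sqrt{d/\pi}\,\ln K .$$
The gain from pruning is then $O(1+\sqrt d\ln K)$, however many kernels the dictionary contains.

**Bounded data.** Fix $d$, and take $\sigma=1$ and $J\le N$ in Theorem 2. Up to logarithmic factors in $J$, a worst-case floor $\varepsilon$ requires, and is attained with,
$$B\asymp\big(N/(J\varepsilon)\big)^{d/(d+4)}$$
features, provided $\varepsilon$ is small enough that this $B$ exceeds $N/J$ by those factors. At equal accuracy, full pruning thus saves a factor of about $N^{d/(d+4)}$ in features over optimal sharing. This is smaller than the factor $N$ suggested by the comparison with Raker.
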